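# Optimal Model-free Comparison of the Influence of All Pairs of Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning problem with $d$ features raises about $d^2$ questions of the form "does feature $i$ have more influence than feature $j$?". Mehrabi and Rossi (2023) gave a model-free test for one pair and asked for a multiple testing method designed for many pairs. We give a method that is valid in finite samples and asymptotically optimal on every instance.

We first show that, for i.i.d. features, a natural vector of influence scores is within Kullback–Leibler divergence $\log 2$ of a Gaussian sequence model. This holds for every sample size, dimension and conditional law $\mathcal L(Y|X)$. We then construct a polynomial-time procedure that controls the proportion of false comparisons, including errors of direction. Up to vanishing margins and $d^{1+o(1)}$ pairs, it makes as many true comparisons as an oracle that knows the distribution of the influences. For i.i.d. influences, no rule based on the scores does better. In a logistic model with enough samples, no rule based on the raw data does better. For sparse influences, thresholding pairwise differences, as Benjamini–Hochberg does, needs twice as many samples. The results cover the sampling scheme of datamodels.

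## 1 Introduction

Suppose that we observe $n$ i.i.d. pairs $(x,y)$ with $x\in\mathbb R^d$ and assume nothing about $\mathcal L(Y|X)$. Mehrabi and Rossi (2023) say that features $i$ and $j$ have *symmetric influence* if swapping them leaves this law unchanged. They test the hypothesis

$$\mathcal H_{ij}:\quad \mathbb E\big[d_{\mathsf{TV}}(p_{Y|X},\,p_{Y|X_{\mathsf{swap}(i,j)}})\big]\le\tau. \tag{1}$$

For many pairs they use the Benjamini–Yekutieli correction, and they leave a more powerful method as an open problem. This leads to the following question.

> *(\*) Without a model for the response, how many pairs of features can be ordered by influence while the proportion of mistakes is controlled, and does one procedure attain that number on every instance?*

We answer (\*) for influence measured by a score function. The best procedure does not combine pairwise p-values. It uses all $d$ scores to learn the distribution of the influences, and then certifies the error rate among comparisons that look alike.

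### 1.1 Motivation Behind Question (\*)

Ranking features, deciding which of them must not be aggregated, and attributing a prediction to training examples all involve many comparisons at once. A pairwise test wastes information in these tasks. If feature $j$ looks like thousands of others, its influence is known much more precisely than its own score suggests. Empirical Bayes methods use this information, but they rely on independent noise of a known form and on an estimated prior. We show that neither is an obstacle to a finite-sample, model-free guarantee.

### 1.2 Related Work

Williams, Jones and Tukey (1999) advocated the procedure of Benjamini and Hochberg (1995) for pairwise comparisons. Its validity there does not follow from positive dependence (Benjamini and Yekutieli, 2001; Yekutieli, 2008). For general correlated two-sided Gaussian tests it can fail (Dobriban, 2026; Lei, 2026). Conditional calibration (Fithian and Lei, 2022) restores validity when the null law can be resampled. Heller and Solari (2023) give simultaneous bounds on the number of positive and negative parameters, mainly for independent statistics.

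Our decision rule is the running-mean rule of Sun and Cai (2007), applied to false sign rates (Stephens, 2017). Gu and Koenker (2023) and Kline, Rose and Walters (2024) rank units with an estimated prior. Optimizing over all priors that fit the data is the $F$-localization idea of Ignatiadis and Wager (2022), which is the closest precursor of our algorithm. We use it to bound realized error counts for fixed parameters. We also prove that the bounds are sharp uniformly over all configurations, including the far tails.

Our assumption on the features is of model-X type (Candès et al., 2018). High-dimensional central limit theorems (Chernozhukov, Chetverikov and Kato, 2017; Eldan, Mikulincer and Zhai, 2020) restrict either the class of events or the growth of $d$ with $n$. We use instead the Shannon–Stam inequality, which also underlies the entropic central limit theorem (Barron, 1986). To our knowledge, its use for model-free error control is new.

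Three points delimit the scope of the results.

1. *(Score function)* As with the single-pair test, power depends on a score. An asymmetry that the score does not reflect goes undetected. Validity is unaffected.
2. *(Features distribution)* The features must be exchangeable, with a known bound on their dependence. The response is unrestricted.
3. *(Asymptotics)* Validity holds for all $n$ and $d$. Optimality holds as $d\to\infty$, and the constants are not tuned for small $d$.

### 1.3 Summary of contributions and organization

- Section 2 defines the procedure and proves finite-sample error control (Theorem 2.4). The tool is a Gaussian comparison that is free of $n$ and $d$ (Theorem 2.5).
- Section 3 shows that the procedure matches the oracle on every instance (Theorem 3.1), and that competing rules cannot beat it (Theorem 3.2). It also quantifies the loss of pairwise methods (Proposition 3.3).
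- Section 4 applies the results to the influence of training data.

All proofs are in Appendix A.

### 1.4 Notation

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $\mathsf{KL}$ for Kullback–Leibler divergence. Logarithms are natural and $d\ge2$. A *pair* is an ordered pair $(i,j)$ with $i\ne j$.

## 2 Problem Formulation

**Assumption 2.1.** The coordinates of $x$ are exchangeable. Let $u_1,\dots,u_d$ be independent uniform variables, independent of $(x,y)$. For a known function $g$, each $z_i=g(x_i,u_i)$ is standard normal, and for a known constant $\kappa$,

$$\mathsf{KL}\big(\mathcal L(z)\,\|\,\mathsf N(0,I_d)\big)\le\kappa .$$

For i.i.d. features with a known marginal law, the randomized probability integral transform gives $\kappa=0$. Fix a function $s$ of the response with values in $\{-1,+1\}$. It may be a binary label or a thresholded response. Both $s$ and $g$ may be chosen on separate data.

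**Definition 2.2 (Signed influence).** The signed influence of feature $i$ is $\mu_i=\mathbb E[s(y)z_i]$. We put $\theta=\sqrt n\,\mu$.

**Proposition 2.3.** If (1) holds with $\tau\in[0,1]$, then $|\mu_i-\mu_j|\le\psi(\tau):=4\varphi(\Phi^{-1}(\tau/2))$. In particular, symmetric influence implies $\mu_i=\mu_j$.

### 2.1 Testing all pairs

Fix a tolerance $t\ge0$. To *claim* the pair $(i,j)$ is to assert that $\theta_i-\theta_j>t$. For a set $\mathcal A$ of pairs, let $T_t(\mathcal A)$ and $V_t(\mathcal A)$ count its true and false claims. With $t=\sqrt n\,\psi(\tau)$, a true claim refutes (1) and also identifies the direction.

**Test statistics.** The score vector is

$$Z=\frac1{\sqrt n}\sum_{m=1}^n s(y^{(m)})\,z^{(m)},\qquad \mathbb EZ=\theta .$$

For a failure probability $\delta\in(0,1)$, set

$$L=6\log d+\frac{\kappa+\log4}{\delta},\qquad r=\sqrt L+2,\qquad \rho=\sqrt{2L},\qquad w=\frac1{\lceil\log d\rceil}.$$

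Divide the line into cells $I_a=[aw,(a+1)w)$, $a\in\mathbb Z$, and let $n_a=\#\{i:Z_i\in I_a\}$. For a finite measure $H$ on $\mathbb R$ and $b\in\mathbb Z\cup\{\infty\}$, define

$$q_a(v)=\int_{I_a}\varphi(z-v)\,dz,\qquad M_H(a,b)=\int_{v<bw}q_a(v)\,H(dv),\qquad M_H(a)=M_H(a,\infty).$$

> **Algorithm 1 (Certified error rates).**
>
> 1. Let $\mathscr H$ be the set of measures $H$ of total mass $d$ with two properties. First, $H$ is supported on the points of $(w/d)\mathbb Z$ within distance $\rho+1$ of some $Z_i$. Second, $|\sqrt{M_H(a)}-\sqrt{n_a}|\le r$ for every cell within distance $2$ of some $Z_i$. If $\mathscr H$ is empty, return $\hat\ell_{ij}=1$ for all pairs.
> 2. For each nonempty cell $a$ and integer $b$, put
> $$\overline F_a(b)=1\wedge\frac{\big(\max_{\mathscr H}\sqrt{M_H(a,b)}+r\big)^2}{n_a},\qquad \underline F_a(b)=\frac{\big(\min_{\mathscr H}\sqrt{M_H(a,b)}-r\big)_+^2}{n_a}.$$
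> Replace both by $0$ if $bw\le aw-\rho$, and by $1$ if $bw\ge(a+1)w+\rho$.
> 3. Let $U_a^-$ and $U_a^+$ be independent variables on $w\mathbb Z$ with $\mathbb P(U_a^-<bw)=\overline F_a(b)$ and $\mathbb P(U_a^+\le bw)=\underline F_a(b)$.
> 4. For $Z_i\in I_a$ and $Z_j\in I_{a'}$, return $\hat\ell_{ij}=\mathbb P(U_a^--U_{a'}^+\le t)$.

The constraints defining $\mathscr H$ are linear in $H$. The algorithm therefore solves linear programs whose number and size are polynomial in $d$ and $L$.

**Decision rule.** Sort the pairs by increasing $\hat\ell_{ij}$, breaking ties uniformly at random. Let $\mathcal R_k$ consist of the first $k$ pairs, and put $S_k=\sum_{\mathcal R_k}\hat\ell_{ij}$. At level $\alpha\in(0,1)$, claim

$$\widehat{\mathcal R}=\mathcal R_{\hat k},\qquad \hat k=\max\{k\ge0:\ S_k+\sqrt{Lk}\le\alpha k\}. \tag{2}$$

**Size of the test.**

**Theorem 2.4.** Under Assumption 2.1, for every $n$, $d$ and $\mathcal L(Y|X)$, with probability at least $1-\delta$,

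$$V_t(\mathcal R_k)\le S_k+\sqrt{Lk}\qquad\text{for all }k .$$

In particular, $\mathbb P\big(V_t(\widehat{\mathcal R})>\alpha|\widehat{\mathcal R}|\big)\le\delta$, and the false discovery rate is at most $\alpha+\delta$.

Since the bound is simultaneous in $k$, the probability statement also holds for a level $\alpha$ chosen after seeing the data.

### 2.2 Effect of the response on the score distribution

The response can make the scores dependent and can change their variances. For example, if $s(y)=\operatorname{sign}(z_1)$, then $Z_1$ has variance $1-2/\pi$ for every $n$. So $Z$ need not converge to $\mathsf N(\theta,I_d)$. However, the total distortion over all coordinates is bounded.

**Theorem 2.5.** Under Assumption 2.1, for every $n$, $d$ and $\mathcal L(Y|X)$,

$$\mathsf{KL}\big(\mathcal L(Z)\,\|\,\mathsf N(\theta,I_d)\big)\le\kappa+\log2 .$$

Let $A$ be an event determined by $Z$ and independent auxiliary randomness, and let $\mathbb Q(A)$ be its probability when $Z\sim\mathsf N(\theta,I_d)$. Then

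$$\mathbb P(A)\le\frac{\kappa+\log4}{\log(1/\mathbb Q(A))}. \tag{3}$$

Thus any statement that holds with high confidence in the Gaussian sequence model also holds in the model-free problem. The cost $\kappa$ of dependence among the features is paid once and does not accumulate over the $n$ samples.

## 3 Power Analysis

For a nonzero finite measure $G$, let $\nu_i^G$ be the probability measure proportional to $\varphi(Z_i-v)\,G(dv)$. Define

$$\ell^G_{ij}(t)=(\nu_i^G\otimes\nu_j^G)\{(v,v'):v-v'\le t\}.$$

In the Gaussian model with prior proportional to $G$, this is the posterior probability that the claim $(i,j)$ is false. The usual oracle of compound decision theory knows $G=\sum_i\delta_{\theta_i}$. It maximizes $\sum_{\mathcal A}(1-\ell^G_{ij})$ subject to a bound on the average of $\ell^G_{ij}$ over $\mathcal A$.

In this section we assume $L\le(\log d)^3$. For large $d$, this allows $\kappa\le\log(d+1)$ and $\delta=1/\log d$.

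**Theorem 3.1.** For each $\epsilon\in(0,1)$ there is $d_0(\epsilon)$ such that the following holds for $d\ge d_0$ and all $n$, $t$, $\alpha$ and $\mathcal L(Y|X)$. Let $G=\sum_i\delta_{\theta_i}$. With probability at least $1-\delta$, every set of pairs $\mathcal A$ with

$$\sum_{\mathcal A}\ell^G_{ij}(t+\epsilon)\le(\alpha-\epsilon)|\mathcal A|$$

satisfies

$$T_t(\widehat{\mathcal R})\ \ge\ \sum_{\mathcal A}\big(1-\ell^G_{ij}(t+\epsilon)\big)-\epsilon|\mathcal A|-d^{1+\epsilon}. \tag{4}$$

There is no sparsity, boundedness or smoothness condition on $\theta$, and the procedure does not depend on $\epsilon$. The term $d^{1+\epsilon}$ is of the order of the number of comparisons that involve $d^\epsilon$ given features.

**Arbitrary competing rules.** When the influences are drawn independently, no other rule does better, even if it knows their law.

**Theorem 3.2.** Let $G_0$ be a probability measure, which may depend on $d$. Consider either of two settings.

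(a) The law of the data is drawn at random, subject to Assumption 2.1, so that $\theta_1,\dots,\theta_d$ are i.i.d. with law $G_0$. The set $\mathcal A$ is any randomized function of $Z$ and $G_0$.

(b) We have $z=x\sim\mathsf N(0,I_d)$, $s(y)=y\in\{-1,+1\}$ and

$$\mathbb P(y=1\mid x)=\big(1+e^{-2\vartheta^{\mathsf T}x/\sqrt n}\big)^{-1}.$$

The $\vartheta_i$ are i.i.d. with law $G_0$, supported on $[-B,B]$, where $1\le B\le d$ and $n\ge d^3B^4$. The set $\mathcal A$ is any randomized function of the full data and $G_0$.

For each $\epsilon\in(0,1)$ and all $d\ge d_1(\epsilon)$, with probability at least $1-3\delta$,

$$V_{t+\epsilon}(\mathcal A)\le(\alpha-\epsilon)|\mathcal A|\quad\Longrightarrow\quad T_t(\widehat{\mathcal R})\ge T_{t+\epsilon}(\mathcal A)-\epsilon|\mathcal A|-d^{1+\epsilon}.$$

**Sparse influences.** A *cutoff rule* claims exactly the pairs with $Z_i-Z_j\ge c$, where $c$ may depend on the data. The Benjamini–Hochberg, Benjamini–Yekutieli and Holm procedures are cutoff rules when their p-values are a common decreasing function of the score differences.

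**Proposition 3.3.** Let $t=0$, and fix $\alpha,\beta\in(0,1)$ and $\lambda>0$. Suppose that $\lfloor d^{1-\beta}\rfloor$ coordinates of $\theta$ equal $\sqrt{2\lambda\log d}$ and the others are zero. As $d\to\infty$:

(i) If $\lambda>\beta$, then with probability at least $1-\delta-o(1)$, rule (2) makes a fraction $1-o(1)$ of all true claims.

(ii) If $\lambda<2\beta$, then with probability $1-o(1)$, every cutoff rule either makes a fraction $o(1)$ of the true claims or has false discovery proportion $1-o(1)$.

For fixed $\mu$, the parameter $\lambda$ is proportional to $n$. Cutoff rules therefore need at least twice as many samples, even if their cutoff is chosen with knowledge of $\theta$.

## 4 Influence of Training Data on a Trained Model

In the datamodel framework (Ilyas et al., 2022), $x\in\{0,1\}^d$ indicates a uniformly random subset of $\gamma d$ training examples, where $0<\gamma<1$. The response records how the model trained on that subset behaves at a target. For instance, let $s(y)=1$ if the target is classified correctly. Put

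$$z_i=\begin{cases}\Phi^{-1}(1-\gamma+\gamma u_i),&x_i=1,\\ \Phi^{-1}((1-\gamma)u_i),&x_i=0.\end{cases}$$

**Proposition 4.1.** Assumption 2.1 holds with $\kappa=\log(d+1)$, and

$$\mu_i-\mu_j=\frac{d\,\varphi(\Phi^{-1}(\gamma))}{d-1}\Big(\mathbb E[s(y)\mid x_i=1,x_j=0]-\mathbb E[s(y)\mid x_i=0,x_j=1]\Big).$$

With $t=0$, the claim $(i,j)$ thus says that training on example $i$ in place of example $j$ raises the probability of a correct prediction. Theorems 2.4 and 3.1 apply to every training algorithm and every number $n$ of trained models, including $n\ll d$.

## 5 Concluding Remarks

We gave one procedure for comparing the influence of all pairs of features. It has finite-sample error control for every response law and, for a given score, asymptotically optimal power on every instance.

Several questions remain. The results do not decide whether the unmodified Benjamini–Hochberg procedure is valid for pairwise comparisons. They give no optimality statement when only about $d$ comparisons can be made. Extending the theory to strongly dependent features, or to scores that detect interactions within groups of features, would require new ideas.

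## Appendix A. Proofs of Theorems and Technical Lemmas

### A.1 Proof of Proposition 2.3

Let $\bar s(x)=\mathbb E[s(y)\mid x]$, and let $\Delta(x)\in[0,1]$ be the total variation distance in (1). Swapping coordinates $i$ and $j$ in both $x$ and $u$ preserves their joint law. Hence

$$\mu_i-\mu_j=\tfrac12\,\mathbb E\big[(\bar s(x)-\bar s(x_{\mathsf{swap}(i,j)}))(z_i-z_j)\big].$$

The first factor is at most $2\Delta(x)$ in absolute value, so $|\mu_i-\mu_j|\le\mathbb E[\Delta|z_i|]+\mathbb E[\Delta|z_j|]$. Subject to $0\le\Delta\le1$ and $\mathbb E\Delta\le\tau$, the first term is largest when $\Delta$ indicates the event $|z_i|\ge-\Phi^{-1}(\tau/2)$. It then equals $2\varphi(\Phi^{-1}(\tau/2))$. The second term has the same bound. ∎

### A.2 Proof of Theorem 2.5

Write $\mathsf h$ for differential entropy. The Shannon–Stam inequality (see Dembo, Cover and Thomas, 1991) states that independent random vectors $W_m$ with densities, finite entropies and finite second moments satisfy

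$$\mathsf h\Big(\sum_m a_mW_m\Big)\ge\sum_m a_m^2\,\mathsf h(W_m)\qquad\text{whenever }\sum_m a_m^2=1 .$$

Let $W=s(y)z$. Conditioning reduces entropy, and a sign carries at most $\log2$ of information about $z$. Therefore

$$\mathsf h(Z)\ge\mathsf h(W)\ge\mathsf h(W\mid s(y))=\mathsf h(z\mid s(y))\ge\mathsf h(z)-\log2 .$$

Also, $\mathbb E\|Z-\theta\|^2=\mathbb E\|W-\mu\|^2\le\mathbb E\|z\|^2$. It follows that

$$\begin{aligned}\mathsf{KL}\big(\mathcal L(Z)\|\mathsf N(\theta,I_d)\big)&=-\mathsf h(Z)+\tfrac d2\log2\pi+\tfrac12\mathbb E\|Z-\theta\|^2\\&\le\mathsf{KL}\big(\mathcal L(z)\|\mathsf N(0,I_d)\big)+\log2 .\end{aligned}$$

Independent auxiliary randomness does not change the divergence. Data processing, applied to the indicator of $A$, gives $\mathbb P(A)\log(1/\mathbb Q(A))\le\mathsf{KL}+\log2$. This proves (3). ∎

By the choice of $L$, inequality (3) has the consequence

$$\mathbb Q(A)\le4d^2e^{-L}\quad\Longrightarrow\quad\mathbb P(A)\le\delta. \tag{5}$$

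### A.3 Proof of Theorem 2.4

**Lemma A.1.** If $N$ is a sum of independent Bernoulli variables and $M=\mathbb EN$, then

$$\mathbb P\big(|\sqrt N-\sqrt M|>\sqrt L+1\big)\le2Me^{-L}.$$

*Proof.* The Chernoff exponent at $x$ satisfies $x\log(x/M)-x+M\ge(\sqrt x-\sqrt M)^2$. So $\sqrt N$ deviates from $\sqrt M$ by more than $\sqrt L$, in a given direction, with probability at most $e^{-L}$.

The lower deviation in the lemma requires $M>1$, so its probability is at most $Me^{-L}$. For the upper deviation, let $J=\{j:\sqrt j>\sqrt M+\sqrt L+1\}$. Let $p_i$ be the mean of the $i$th summand, and let $N^{(i)}$ omit that summand. Then

$$\mathbb P(N\in J)\le\mathbb E[N\mathbf 1_{N\in J}]=\sum_ip_i\,\mathbb P(N^{(i)}+1\in J)\le M\,\mathbb P(\sqrt N>\sqrt M+\sqrt L)\le Me^{-L}.\qquad∎$$

Let $G=\sum_i\delta_{\theta_i}$ and $N(a,b)=\#\{i:Z_i\in I_a,\ \theta_i<bw\}$. The set $\mathcal R_k$ consists of complete level sets of $\hat\ell$ and a uniformly random subset of one further level set. Let $\mathcal E$ be the intersection of three events.

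- **(E1)** $\max_i|Z_i-\theta_i|\le\rho$.
- **(E2)** $|\sqrt{N(a,b)}-\sqrt{M_G(a,b)}|\le\sqrt L+1$ for all $a\in\mathbb Z$ and $b\in\mathbb Z\cup\{\infty\}$.
- **(E3)** For every $k$, the number of false claims in that random subset exceeds its conditional mean given $Z$ by at most $\sqrt{Lk}$.

Under $\mathbb Q$, (E1) fails with probability at most $de^{-L}$. The sets $\{i:\theta_i<bw\}$ take at most $d$ nonempty values, and $\sum_aM_G(a,b)\le d$. By Lemma A.1, (E2) fails with probability at most $2d^2e^{-L}$. Hoeffding's (1963) inequality for sampling without replacement bounds the failure probability of (E3) by $d^2e^{-2L}$. By (5), $\mathbb P(\mathcal E)\ge1-\delta$.

Work on $\mathcal E$. Round each $\theta_i$ down to $(w/d)\mathbb Z$, and let $H_0$ be the counting measure of the rounded values. Rounding does not change the cell that contains $\theta_i$. Since $|q_a'|\le1$, we have $|M_{H_0}(a,b)-M_G(a,b)|\le1$. Thus

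$$\big|\sqrt{N(a,b)}-\sqrt{M_{H_0}(a,b)}\big|\le r\qquad\text{for all }a,b .$$

Together with (E1), this shows that $H_0\in\mathscr H$ and that

$$\underline F_a(b)\le N(a,b)/n_a\le\overline F_a(b).$$

So if $i$ is uniform among the indices with $Z_i\in I_a$, then $\theta_i$ lies stochastically between $U_a^-$ and $U_a^+$.

Consequently, among all $(i,j)$ with $Z_i\in I_a$ and $Z_j\in I_{a'}$, the fraction with $\theta_i-\theta_j\le t$ is at most $\mathbb P(U_a^--U_{a'}^+\le t)$. Removing the diagonal cannot increase this fraction, because $t\ge0$. Each level set of $\hat\ell$ is a union of such blocks, so its fraction of false claims is at most its level. Now (E3) gives $V_t(\mathcal R_k)\le S_k+\sqrt{Lk}$ for all $k$. ∎

### A.4 Proof of Theorem 3.1

Say that a measure $G$ of total mass $d$ *fits* $Z$ if

- **(F1)** $|\sqrt{M_G(a)}-\sqrt{n_a}|\le r$ for all $a$, and
- **(F2)** $\nu_i^G\{v:|v-Z_i|>2\rho\}\le1/d$ for all $i$.

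On $\mathcal E$, the measure $\sum_i\delta_{\theta_i}$ fits $Z$. Indeed, (E2) gives (F1), and (E1) bounds the mass in (F2) by $d\varphi(2\rho)/\varphi(\rho)\le1/d$. We prove more than the theorem states:

$$\text{on }\mathcal E,\text{ the conclusion (4) holds for every }G\text{ that fits }Z. \tag{6}$$

Call a cell *heavy* if $n_a\ge d^{\epsilon/2}$. All $o(1)$ terms below are uniform once $\epsilon$ is fixed. Note that $r$, $\rho$ and $1/w$ are $d^{o(1)}$. For a measure $H$, put $\nu_{H,a}(dv)=q_a(v)H(dv)/M_H(a)$.

The key lemma says that the histogram near a heavy cell determines the influences inside it, however far into the tail the cell lies.

**Lemma A.2.** Let $G$ fit $Z$, let $H\in\mathscr H$, and let $Z_i$ lie in a heavy cell $I_a$. Then the Lévy distance between $\nu_{H,a}$ and $\nu_i^G$ is $o(1)$. Moreover, $\nu_i^G$ has mass $o(1)$ at distance more than $3\sqrt{\log d}$ from $aw$.

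*Proof.* Write $x=aw$. Both $M_H(a)$ and $M_G(a)$ equal $n_a(1+O(r/\sqrt{n_a}))$, so both exceed $1$ for large $d$.

*Step 1: cell and point posteriors.* If $|v-x|\le3\sqrt{\log d}$, then $q_a(v)/(w\varphi(Z_i-v))=1+o(1)$, because $w\sqrt{\log d}\to0$. For all other $v$, both $q_a(v)$ and $w\varphi(Z_i-v)$ are at most $d^{-4}$. Since $G$ has mass $d$, this proves the second assertion and shows that $d_{\mathsf{TV}}(\nu_{G,a},\nu_i^G)=o(1)$. It remains to compare $\nu_{H,a}$ with $\nu_{G,a}$.

*Step 2: moment generating functions.* Let $\tilde H$ be the convolution of $H$ with Lebesgue measure on $[-w,0]$. Define

$$f_H(\zeta)=\int\varphi(\zeta-v)\,\tilde H(dv),\qquad \pi_H(dv)=\frac{\varphi(x-v)\,\tilde H(dv)}{f_H(x)} .$$

Then $f_H(a'w)=M_H(a')$ for every integer $a'$. The measure $\pi_H$ is the law of $V-S$ for a pair with $V\sim\nu_{H,a}$ and $0\le S\le w$. So it suffices to compare $\pi_H$ with $\pi_G$, which is defined in the same way. Consider the entire function

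$$m_H(\zeta)=\int e^{\zeta(v-x)}\,\pi_H(dv)=e^{\zeta^2/2}\,\frac{f_H(x+\zeta)}{f_H(x)} .$$

For fixed $R$ and $|\zeta|\le R$, splitting the integral at $|v-x|=3\sqrt{\log d}$ gives

$$|m_H(\zeta)|\le e^{3R\sqrt{\log d}}+d\sup_{u\ge3\sqrt{\log d}}e^{Ru}\varphi(u)=d^{o(1)}. \tag{7}$$

The same bound holds for $m_G$. Put $D=m_H-m_G$.

For $\zeta\in w\mathbb Z\cap[0,1]$, the square roots of $f_H(x+\zeta)$ and $f_G(x+\zeta)$ differ by at most $2r$. By (7), both values are at most $d^{o(1)}n_a$. Hence, for large $d$,

$$|D(\zeta)|\le d^{o(1)}n_a^{-1/2}\le d^{-\epsilon/5}\qquad(\zeta\in w\mathbb Z\cap[0,1]). \tag{8}$$

*Step 3: extrapolation.* Fix $K\ge1$. Choose $c\in(0,1]$ with $c\log(4e(K+1))\le\epsilon/10$, and set

$$k=\lfloor c\log d\rfloor,\qquad h=w\lfloor1/(kw)\rfloor\in\Big[\frac1{2k},\frac1k\Big].$$

Let $p$ be the polynomial of degree at most $k$ that interpolates $D$ at $0,h,\dots,kh$. These nodes satisfy (8). For $|\zeta|\le K$, Lagrange's formula gives

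$$|p(\zeta)|\le d^{-\epsilon/5}\sum_{j=0}^k\frac{(K+1)^k}{h^k\,j!\,(k-j)!}\le d^{-\epsilon/5}\big(4e(K+1)\big)^k\le d^{-\epsilon/10}.$$

Put $\omega(\zeta)=\prod_{j=0}^k(\zeta-jh)$. Hermite's remainder formula is

$$D(\zeta)-p(\zeta)=\frac1{2\pi\mathrm i}\oint_{|\xi|=2K+3}\frac{\omega(\zeta)\,D(\xi)}{\omega(\xi)(\xi-\zeta)}\,d\xi .$$

On this circle $|\omega(\zeta)/\omega(\xi)|\le2^{-k-1}$. By (7), the remainder is at most $2^{-k}d^{o(1)}=o(1)$. Thus $\sup_{|\zeta|\le K}|D(\zeta)|=o(1)$. Since $D(0)=0$, the Schwarz lemma gives $|D(\zeta)|\le o(1)|\zeta|$ on this disc.

*Step 4: inversion.* Convolve $\pi_H$ and $\pi_G$ with the Fejér density $(1-\cos Kv)/(\pi Kv^2)$. Its characteristic function is supported on $[-K,K]$, and its mass outside $[-\eta,\eta]$ is at most $4/(\pi K\eta)$. By Fourier inversion, the two smoothed distribution functions differ by at most

$$\frac1{2\pi}\int_{-K}^K\frac{|D(\mathrm iu)|}{|u|}\,du=o(1).$$

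The Lévy distance between $\pi_H$ and $\pi_G$ is therefore at most $2\eta+8/(\pi K\eta)+o(1)$. Take $\eta=K^{-1/2}$. Since $K$ is arbitrary, the lemma follows. ∎

**Lemma A.3.** Suppose that $G$ fits $Z$, $\mathscr H$ is nonempty and $d$ is large. Then all but at most $d^{1+\epsilon}$ pairs satisfy

$$\hat\ell_{ij}\le\ell^G_{ij}(t+\epsilon)+\epsilon .$$

*Proof.* First suppose that $Z_i\in I_a$ and $Z_j\in I_{a'}$ lie in heavy cells. For $H\in\mathscr H$,

$$\frac{M_H(a,b)}{n_a}=(1+o(1))\,\nu_{H,a}\big((-\infty,bw)\big),\qquad \frac{r^2}{n_a}=o(1).$$

By Lemma A.2 there is $\eta=o(1)$ such that, for all $v$,

$$\mathbb P(U_a^-\le v)\le\nu_i^G\big((-\infty,v+\eta]\big)+\eta,\qquad \mathbb P(U_{a'}^+\ge v)\le\nu_j^G\big([v-\eta,\infty)\big)+\eta .$$

The replacements in step 2 of the algorithm respect these bounds. This follows from the second assertion of Lemma A.2, since $\rho>3\sqrt{\log d}$. Applying the two inequalities in turn gives $\hat\ell_{ij}\le\ell^G_{ij}(t+2\eta)+2\eta$.

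For arbitrary cells, $U_a^-\ge Z_i-\rho-2w$ and $U_{a'}^+\le Z_j+\rho+2w$. So $Z_i-Z_j-t>5\rho$ implies $\hat\ell_{ij}=0$. If instead $Z_i-Z_j-t<-5\rho$, then (F2) gives $\ell^G_{ij}(t)\ge1-2/d$. The desired inequality holds in both cases.

Every remaining pair has $|Z_i-Z_j-t|\le5\rho$ and has an index in a cell that is not heavy. Given the other index, that cell is one of at most $10\rho/w+2$ cells. The number of these pairs is at most

$$2d\,(10\rho/w+2)\,d^{\epsilon/2}\le d^{1+\epsilon}.\qquad∎$$

We now prove (6). Let $k=|\mathcal A|$ and $\Lambda=\sum_{\mathcal A}\ell^G_{ij}(t+\epsilon)$. If $k\le d^{1+\epsilon}$, then (4) is trivial. Otherwise, apply Lemma A.3 with $\epsilon/4$ in place of $\epsilon$. Since $S_k$ is the sum of the $k$ smallest values of $\hat\ell$, for large $d$ we get

$$S_k+\sqrt{Lk}\le\Lambda+\frac{\epsilon k}4+d^{1+\epsilon/4}+\sqrt{Lk}\le\Lambda+\epsilon k\le\alpha k .$$

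Hence $\widehat{\mathcal R}\supseteq\mathcal R_k$. On $\mathcal E$, the set $\mathcal R_k$ contains at most $S_k+\sqrt{Lk}$ false claims. Therefore $T_t(\widehat{\mathcal R})\ge k-\Lambda-\epsilon k$, which implies (4). ∎

### A.5 Proof of Theorem 3.2

Put $G=d\,G_0$ and $k=|\mathcal A|$. Let $\mathcal B_1$ be the event that $G$ does not fit $Z$. Let $\mathcal B_2$ be the event that

$$k>d^{1+\epsilon}\qquad\text{and}\qquad\sum_{\mathcal A}\ell^G_{ij}(t+\epsilon)>V_{t+\epsilon}(\mathcal A)+\frac{\epsilon k}2 .$$

On $\mathcal E\setminus(\mathcal B_1\cup\mathcal B_2)$, the conclusion follows from (6) with $\epsilon/2$ in place of $\epsilon$, because $\ell^G_{ij}$ is nondecreasing in the tolerance. We know that $\mathbb P(\mathcal E^c)\le\delta$, so it remains to bound $\mathbb P(\mathcal B_1\cup\mathcal B_2)$.

*The Gaussian model.* Let $\mathbb Q$ now be the law under which the $\theta_i$ are i.i.d. from $G_0$ and $Z\mid\theta\sim\mathsf N(\theta,I_d)$. By Lemma A.1, (F1) fails with probability at most $2de^{-L}$. The mass in (F2) has mean at most $e^{-4L}$. By Markov's inequality, (F2) fails with probability at most $d^2e^{-4L}$.

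Given $Z$, the $\theta_i$ are independent with laws $\nu_i^G$. For a fixed set $\mathcal A$, changing $\theta_i$ changes $V_{t+\epsilon}(\mathcal A)$ by at most the number $c_i$ of pairs of $\mathcal A$ that contain $i$. We have $\sum_ic_i^2\le4dk$. The bounded differences inequality (McDiarmid, 1989) gives

$$\mathbb Q(\mathcal B_2\mid Z,\mathcal A)\le\exp\Big(-\frac{2(\epsilon k/2)^2}{4dk}\Big)\mathbf 1_{k>d^{1+\epsilon}}\le e^{-\epsilon^2d^\epsilon/8}. \tag{9}$$

Thus $\mathbb Q(\mathcal B_1\cup\mathcal B_2)\le4d^2e^{-L}$ for large $d$.

*Setting (a).* By Theorem 2.5 and convexity of the divergence, the joint law of $(\theta,Z)$ is within divergence $\kappa+\log2$ of $\mathbb Q$. So (5) applies, and $\mathbb P(\mathcal B_1\cup\mathcal B_2)\le\delta$.

*Setting (b).* Gaussian integration by parts gives $\theta=c\,\vartheta$, where

$$c=\mathbb E\operatorname{sech}^2(\vartheta^{\mathsf T}x/\sqrt n),\qquad 0\le1-c\le\|\vartheta\|^2/n .$$

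Hence $\|\theta-\vartheta\|^2\le d^{-3}$. Since $\mathbb EZ=\theta$, Theorem 2.5 gives

$$\mathsf{KL}\big(\mathcal L(Z\mid\vartheta)\,\|\,\mathsf N(\vartheta,I_d)\big)\le\log2+d^{-3}.$$

The argument for (5) then gives $\mathbb P(\mathcal B_1)\le(1+d^{-3})\delta$.

Up to a term free of $\vartheta$, the log-likelihood is

$$\vartheta^{\mathsf T}Z-\sum_m\log\cosh\big(\vartheta^{\mathsf T}x^{(m)}/\sqrt n\big).$$

Let $\hat\Sigma=n^{-1}\sum_mx^{(m)}x^{(m)\mathsf T}$. With probability at least $1-3e^{-d/2}$, for an absolute constant $C$,

$$\|\hat\Sigma-I_d\|_{\mathrm{op}}\le C\sqrt{d/n},\qquad \max_m\|x^{(m)}\|^2\le C(d+\log n).$$

The first bound is due to Davidson and Szarek (2001), and the second is a $\chi^2$ tail bound. Since $0\le u^2/2-\log\cosh u\le u^4/12$, the sum in the log-likelihood differs from $\|\vartheta\|^2/2$ by

$$O\Big(dB^2\sqrt{d/n}+\frac{d^2B^4(d+\log n)}{n}\Big)=O(1),$$

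uniformly on $[-B,B]^d$. The posterior of $\vartheta$ given the full data therefore has density $O(1)$ with respect to $\bigotimes_i\nu_i^G$.

Since $0<c\le1$, a claim that is true for $\theta$ at tolerance $t+\epsilon$ is also true for $\vartheta$. So (9) gives

$$\mathbb P(\mathcal B_2)\le O\big(e^{-\epsilon^2d^\epsilon/8}\big)+3e^{-d/2}.$$

For large $d$ this is at most $\delta/2$, because $\delta\ge1/L\ge(\log d)^{-3}$. The total failure probability is at most $3\delta$. ∎

### A.6 Proof of Proposition 3.3

Put $u=\sqrt{2\lambda\log d}$ and $\eta=\log\log d$. Call index $i$ a *signal* if $\theta_i=u$ and a *null* otherwise. Call it *typical* if $|Z_i-\theta_i|\le\eta$. There are $(1+o(1))d^{2-\beta}$ true claims, one for each signal–null pair. Consider two statements.

- All but a fraction $o(1)$ of the signals and of the nulls are typical.
- If $\lambda<2\beta$, at least $d^{1-\lambda/4-o(1)}$ nulls lie above $u/2+\eta$, and at least that many lie below $-u/2-\eta$.

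Under $\mathsf N(\theta,I_d)$, Chernoff bounds show that these fail with probability at most $e^{-d^c}$ for some $c>0$. By (3), they hold with probability $1-o(1)$ in the model-free problem.

(i) Let $G=\sum_i\delta_{\theta_i}$, and let $\mathcal A$ contain all pairs formed by a typical signal $i$ and a typical null $j$. Then

$$\frac{\nu_i^G\{0\}}{\nu_i^G\{u\}}=d^{\beta+o(1)}e^{u^2/2-uZ_i}\le d^{\beta-\lambda+o(1)}\to0,\qquad \frac{\nu_j^G\{u\}}{\nu_j^G\{0\}}=d^{-\beta+o(1)}e^{uZ_j-u^2/2}\to0 .$$

Thus $\ell^G_{ij}(\epsilon)=o(1)$ uniformly on $\mathcal A$. Apply Theorem 3.1 with arbitrarily small $\epsilon<\min(\alpha,1-\beta)$. Its event $\mathcal E$ does not depend on $\epsilon$.

(ii) If $c>u+2\eta$, every true claim made by the rule involves an atypical index. The rule then makes a fraction $o(1)$ of the true claims. If $c\le u+2\eta$, the second statement supplies at least $d^{2-\lambda/2-o(1)}$ false claims. This is much larger than $d^{2-\beta}$, since $\lambda<2\beta$. ∎
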